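# Optimal Rates for the Transformed Central Quantile Subspace in Linear Location–Scale Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transformed central quantile subspace of Christou (2019b) is defined through unknown monotone transformations that make the predictors jointly Gaussian. The rate stated for its estimation is $n^{-1/2}$. We determine how far this rate can be improved in the linear location–scale model, which contains the example used there to illustrate it. We take a fixed number $p\ge3$ of predictors, sub-exponential errors and a quantile level other than $1/2$, so that the subspace is a plane. With known transformations the minimax rate is $n^{-1}$. With unknown transformations it is $n^{-1/2}$ near every plane that is not spanned by two coordinate vectors. Up to a rescaling of the coordinates, however, the minimax rate is exactly $n^{-5/6}$. Over planes within $n^{-2/3}$ of a coordinate plane, the minimax rate is $n^{-5/6}$ without any rescaling. One estimator attains all the rates for unknown transformations, and it uses the predictors only through their ranks.

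## 1 Introduction

Quantile regression (Koenker and Bassett 1978) studies the $\tau$th conditional quantile $Q_\tau(Y|\mathbf X)$ of a response $Y$ given a $p$-dimensional predictor $\mathbf X$. Linear dimension reduction for conditional quantiles was developed by Kong and Xia (2014), Luo et al. (2014) and Christou (2019a). Following Wang et al. (2014), Christou (2019b) assumed that $\mathbf g(\mathbf X)=(g_1(X_1),\dots,g_p(X_p))^\top$ is Gaussian for unknown increasing functions $g_j$. That paper introduced the *transformed $\tau$th central quantile subspace* (transformed $\tau$-CQS), estimated it from normal scores, and stated a $\sqrt n$-consistency theorem.

In regular problems little is lost by not knowing $\mathbf g$. Normal scores estimate a Gaussian copula correlation efficiently (Klaassen and Wellner 1997). Rank-based methods match the guarantees available for Gaussian data in many regression and covariance problems (Cai and Zhang 2018, Mai et al. 2023). For fixed $p$, Zhao (2026) showed that the normal-score correlation matrix is within $O_p(n^{-1}\log\log n)$ of the one computed from the latent Gaussian sample.

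We consider the linear location–scale model of Koenker and Bassett (1982). With Gaussian predictors this model is not regular, because a nonconstant linear scale vanishes on a hyperplane. The closest earlier work is that of Das et al. (2023), who studied it with *observed* Gaussian predictors. They exploited the observations near the hyperplane and obtained the squared error $1/n+(p/n)^2$, up to logarithms, for the location coefficients. Sarantsev (2026) obtained rates faster than $n^{-1/2}$ when the variances are known and can be small. These results do not cover predictors that must be reconstructed from ranks.

In this paper we find the optimal rates in that case. The unknown transformations have two separate costs.

1. The scale of each $g_j$ can be learned only at rate $n^{-1/2}$. This rules out a faster rate near any subspace that is not spanned by coordinate vectors.
2. Apart from these scales, the subspace can be estimated at rate $n^{-5/6}$, and no faster in the minimax sense. The rate with known $\mathbf g$ is $n^{-1}$, so this second cost is also a power of $n$.

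We also find the transition between the two rates, up to a factor $(\log n)^{1/4}$.

Our estimator first localizes and then corrects with fresh data. This idea comes from the estimation of functionals of a boundary (Korostelev and Tsybakov 1993, Gayraud 1997, Reiß and Selk 2017). There the rate is $n^{-(s+1/2)/(s+1)}$ for a curve of smoothness $s$. Our exponent is the value at $s=2$, although we assume no smoothness of $\mathbf g$. Our kernel is a Boolean sum in the sense of Gordon (1971). The main lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995).

Section 2 describes the model, and Section 3 gives the estimator and the bounds. Section 4 contains examples, and Section 5 concludes.

## 2 The Transformed $\tau$th Central Quantile Subspace

The transformed $\tau$-CQS is the smallest subspace such that $Q_\tau(Y|\mathbf X)$ is a function of the projection of $\mathbf Z=\mathbf g(\mathbf X)$ onto it. We observe $n$ i.i.d. copies of $(Y,\mathbf X)$, where

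$$Y=\beta_0+\boldsymbol\beta^\top\mathbf Z+U\varepsilon,\qquad U=\gamma_0+\boldsymbol\gamma^\top\mathbf Z,\qquad \mathbf Z\sim N(\mathbf 0,\boldsymbol\Sigma).\tag{2.1}$$

The coefficients, $\boldsymbol\Sigma$, $\mathbf g$ and the law of $\varepsilon$ are all unknown. Let $\mathcal P$ be the class of laws satisfying (2.1) and Assumptions A1–A3 of Appendix A.

Write $q_\tau$ for the $\tau$th quantile of $\varepsilon$. Then

$$Q_\tau(Y|\mathbf X)=\beta_0+\boldsymbol\beta^\top\mathbf Z+U\{q_\tau I(U>0)+q_{1-\tau}I(U<0)\}.$$

For $\tau\ne1/2$, the gradients $\boldsymbol\beta+q_\tau\boldsymbol\gamma$ and $\boldsymbol\beta+q_{1-\tau}\boldsymbol\gamma$ span the plane $\mathcal S=\operatorname{span}(\boldsymbol\beta,\boldsymbol\gamma)$. This plane is therefore the transformed $\tau$-CQS.

As in Christou (2019b), $\operatorname{dist}(\widehat{\mathcal S},\mathcal S)$ is the operator norm of the difference of the two orthogonal projections. The condition $\operatorname{Var}\{g_j(X_j)\}=1$ is an identifiability convention. Changing it replaces $\mathcal S$ by $\mathbf D\mathcal S$ for a positive diagonal matrix $\mathbf D$. We therefore also use

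$$\operatorname{dist}_*(\widehat{\mathcal S},\mathcal S)=\min_{\mathbf D\in\mathcal D}\operatorname{dist}(\widehat{\mathcal S},\mathbf D\mathcal S),$$

where $\mathcal D$ is the set of diagonal matrices with diagonal entries in $[1/2,2]$. This loss measures the error in the features of $\mathcal S$ that do not depend on the convention. One such feature is the cross-ratio

$$\operatorname{cr}(\mathcal S)=\frac{[12][34]}{[13][24]},\qquad [jk]=\beta_j\gamma_k-\beta_k\gamma_j.$$

Finally, let $\boldsymbol\Pi$ be the projection onto $\mathcal S$, and put

$$\rho_j=\{\Pi_{jj}(1-\Pi_{jj})\}^{1/2},\qquad \rho(\mathcal S)=\max_j\rho_j.$$

Then $\rho(\mathcal S)=0$ exactly when $\mathcal S$ is a *coordinate plane*, that is, a plane spanned by two coordinate vectors. Since $\rho_j^2=\sum_{k\ne j}\Pi_{jk}^2$, the quantity $\rho(\mathcal S)$ has the order of the distance from $\mathcal S$ to the nearest coordinate plane.

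## 3 Optimal Rates

The exponent $5/6$ has a heuristic explanation. About $nh$ observations have $|U|\le h$, and their noise is of order $h$. Along any one predictor they are about $1/(nh)$ apart. Over that distance the error of the normal scores changes by about $1/(n\sqrt h)$. The two errors balance at $h=n^{-2/3}$, and averaging then gives $h/\sqrt{nh}=n^{-5/6}$.

To construct the estimator, suppose that $\gamma_p\ne0$. Put $d=p-1$ and $\mathbf Z=(\mathbf W^\top,V)^\top$. For $0\le j\le d$, let $\theta_j=-\gamma_j/\gamma_p$ and $\eta_j=\beta_j+\beta_p\theta_j$. With $c(\mathbf w)=\theta_0+\boldsymbol\theta^\top\mathbf w$ and $\mu(\mathbf w)=\eta_0+\boldsymbol\eta^\top\mathbf w$, we have

$$Y=\mu(\mathbf W)+\{V-c(\mathbf W)\}(\beta_p+\gamma_p\varepsilon),\qquad \mathcal S=\operatorname{span}\left\{\begin{pmatrix}\boldsymbol\eta\\0\end{pmatrix},\begin{pmatrix}-\boldsymbol\theta\\1\end{pmatrix}\right\}.\tag{3.1}$$

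On the scale of the normal scores, the affine functions $\mu$ and $c$ acquire rough distortions of size $n^{-1/2}$. The algorithm learns these distortions from the responses.

For a block $\mathcal I$ of observations, define the normal scores

$$\widehat g^{\mathcal I}_j(x)=\Phi^{-1}\left(\frac{1+\#\{i\in\mathcal I:X_{ij}\le x\}}{|\mathcal I|+2}\right).$$

The tuning parameters are

$$r=n^{-1/3},\quad x_k=\exp\{(3/2)^k\},\quad h_k=x_kn^{-2/3},\quad \ell_k=2^{-k},\quad k_n=\min\{k\ge0:x_k\ge n^{1/5}\}.$$

Let $\kappa(t)=(1-|t|)_+$. Let $\chi(\mathbf w)$ be the multiple of $\kappa(|\mathbf w|)$ on $\mathbb R^d$ for which $\int\mathbf w\mathbf w^\top\chi(\mathbf w)\,d\mathbf w=\mathbf I$.

---

**Algorithm 1:** Take disjoint blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $\lfloor n/4\rfloor$, and $\mathcal J_k$ of size $\lfloor2^{-k-3}n\rfloor$ for $0\le k<k_n$.

1. Compute initial estimates from block $\mathcal I_1$ and its own normal scores $\mathbf z$.

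   (a) Let $\widehat\Sigma_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's coefficient. Let $\widehat\phi$ be the $N(\mathbf 0,\widehat{\boldsymbol\Sigma})$ density and $\widehat\phi_W$ its marginal on the first $d$ coordinates, taken after the relabelling in (c).

   (b) By least squares with weight $\kappa(|\mathbf z|)$, fit an affine function $\widehat\beta_0+\widehat{\boldsymbol\beta}^\top\mathbf z$ to $Y$ and a quadratic polynomial to $Y^2$. Write the second fit minus the square of the first as $\sum_{j,k=0}^p\widehat\Gamma_{jk}z_jz_k$, with $z_0=1$ and $\widehat{\boldsymbol\Gamma}$ symmetric.

   (c) Relabel the predictors so that $\widehat\Gamma_{pp}=\max_{j\ge1}\widehat\Gamma_{jj}$. Put $\widehat\theta_j=-\widehat\Gamma_{jp}/\widehat\Gamma_{pp}$ and $\widehat\eta_j=\widehat\beta_j+\widehat\beta_p\widehat\theta_j$. These define $\widehat c$ and $\widehat\mu$.

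2. For $i\notin\mathcal I_1\cup\mathcal I_2$, let $\widehat{\mathbf Z}_i=(\widehat{\mathbf W}_i^\top,\widehat V_i)^\top=\widehat{\mathbf g}^{\mathcal I_2}(\mathbf X_i)$. Given a function $\mathbf F=(F_1,F_2)^\top$ and a bandwidth $h$, put
$$t=\widehat V_i-\widehat c(\widehat{\mathbf W}_i)-F_2(\widehat{\mathbf W}_i),\qquad y=Y_i-\widehat\mu(\widehat{\mathbf W}_i)-F_1(\widehat{\mathbf W}_i)-\widehat\beta_pt,$$
$$\psi_2=-\frac{3\kappa(t/h)\,ty^2}{\widehat\Gamma_{pp}h^3},\qquad \psi_1=\frac{\kappa(t/h)\,y}{h}+\widehat\beta_p\psi_2.$$
Define the pseudo-response
$$\widetilde{\mathbf Y}_i(\mathbf F,h)=\frac{\mathbf F(\widehat{\mathbf W}_i)}{\widehat\phi_W(\widehat{\mathbf W}_i)}+\frac{(\psi_1,\psi_2)^\top}{\widehat\phi(\widehat{\mathbf Z}_i)}.$$

3. Let $\mathbf u_j=\mathbf e_j$ for $j\le d$, and let $\mathbf u_p=\widehat{\boldsymbol\theta}/|\widehat{\boldsymbol\theta}|$, or $\mathbf e_1$ if $\widehat{\boldsymbol\theta}=\mathbf 0$. Let $K_{kj}$ be the probability density on $\mathbb R^d$ proportional to $\kappa(\mathbf u_j^\top\mathbf w/r)\,\kappa(|\mathbf w|/\ell_k)$. Define
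$$K_k=\sum_{s=1}^p(-1)^{s+1}\sum_{j_1<\dots<j_s}K_{kj_1}*\cdots*K_{kj_s}.$$

4. Set $\mathbf F^{(k_n)}=\mathbf 0$. For $k=k_n-1,\dots,0$, let $\mathbf F^{(k)}(\mathbf w)$ be
$$\frac1{|\mathcal J_k|}\sum_{i\in\mathcal J_k}K_k(\widehat{\mathbf W}_i-\mathbf w)\,\widetilde{\mathbf Y}_i(\mathbf F^{(k+1)},h_{k+1}),$$
with both coordinates truncated to $[-1,1]$.

5. Compute
$$(\widetilde{\boldsymbol\eta},\widetilde{\boldsymbol\theta})=(\widehat{\boldsymbol\eta},\widehat{\boldsymbol\theta})+\frac1{|\mathcal I_3|}\sum_{i\in\mathcal I_3}\chi(\widehat{\mathbf W}_i)\,\widehat{\mathbf W}_i\,\widetilde{\mathbf Y}_i(\mathbf F^{(0)},h_0)^\top.$$
Report the plane $\widehat{\mathcal S}$ obtained by substituting these vectors in (3.1) and restoring the original labels. If any step is undefined, report a fixed plane.

---

**Remark 3.1** The algorithm uses the predictors only through their ranks. It does not use the constant in Assumptions A1–A3 or the value of $\rho(\mathcal S)$.

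**Theorem 3.2** *Uniformly over $\mathcal P$,*

$$\operatorname{dist}_*(\widehat{\mathcal S},\mathcal S)=O_p(n^{-5/6}),\qquad \operatorname{dist}(\widehat{\mathcal S},\mathcal S)=O_p\left(n^{-5/6}+\sqrt{\rho(\mathcal S)/n}\right).$$

**Proof:** See Appendix B.2.

We call $a_n$ a *lower bound* for a loss over a class if, for some $c_0>0$,

$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal S}}\ \sup_P\ P(\text{loss}\ge c_0a_n)\ge1/4.$$

The infimum is over all estimators, whether based on ranks or not. Neighborhoods of a law are defined in Appendix A.

**Theorem 3.3** *Let $P_0\in\mathcal P$ have standard normal errors and plane $\mathcal S_0$. Let $\mathcal N$ be any neighborhood of $P_0$.*

*(a) If $\rho(\mathcal S_0)>0$, then $n^{-1/2}$ is a lower bound for $\operatorname{dist}$ over $\mathcal N$.*

*(b) If $\rho(\mathcal S_0)=0$, then $n^{-5/6}$ is a lower bound for $\operatorname{dist}_*$, and hence for $\operatorname{dist}$, over $\{P\in\mathcal N:\rho(\mathcal S)\le n^{-5/6}\}$.*

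*(c) If, under $P_0$, four rows of $(\boldsymbol\beta,\boldsymbol\gamma)$ are pairwise linearly independent, then $n^{-5/6}$ is a lower bound for $\operatorname{dist}_*$ over $\mathcal N$.*

**Proof:** See Appendix B.3.

Theorem 3.2 matches all three bounds. In particular, the minimax rate for $\operatorname{dist}_*$ over $\mathcal P$ is $n^{-5/6}$. For $p\ge4$, part (c) shows that this is also the local rate at almost every plane. The next result describes the transition from $n^{-5/6}$ to $n^{-1/2}$.

**Theorem 3.4** *Let $n^{-5/6}\le\rho_n\le1/2$. Over $\{P\in\mathcal P:\rho(\mathcal S)\le\rho_n\}$, a lower bound for $\operatorname{dist}$ is*

$$n^{-5/6}+(\log n)^{-1/4}\sqrt{\rho_n/n}.$$

*Thus Algorithm 1 is rate optimal when $\rho_n\le n^{-2/3}$, and is within a factor $(\log n)^{1/4}$ of optimal throughout the stated range.*

**Proof:** See Appendix B.4.

For comparison we record the rate for known transformations. It is closely related to the result of Das et al. (2023).

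**Proposition 3.5** *If $\mathbf g$ is known, the minimax rate over $\mathcal P$ is $n^{-1}$ for both losses.*

**Proof:** See Appendix B.5.

**Remark 3.6** The proof of Theorem 3.3(a) leaves the conditional law of $Y$ given $\mathbf X$ unchanged. It therefore also applies in the nonparametric model of Christou (2019b), to any transformed $\tau$-CQS that is not spanned by coordinate vectors.

## 4 Examples

**Example 1:** Model I of Christou (2019b) is $Y=X_1+0.5X_2\varepsilon$, with standard normal predictors and error. It is used there to illustrate the rate $n^{-1/2}$, although its unbounded conditional density falls outside that paper's Assumption A3. The model belongs to $\mathcal P$ and has $\mathcal S=\operatorname{span}(\mathbf e_1,\mathbf e_2)$. Algorithm 1 has error $O_p(n^{-5/6})$ uniformly over the laws in $\mathcal P$ whose plane is within $n^{-2/3}$ of this one. No estimator has a faster rate over those laws.

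Uniformity matters here, because rounding any consistent estimator to a coordinate plane recovers this single model exactly. Over $\rho(\mathcal S)\le n^{-1/2}$, rounding has worst-case error of order $n^{-1/2}$, while Algorithm 1 has error $O_p(n^{-3/4})$.

**Example 2:** Let $p=4$, $\boldsymbol\beta=(1,1,1,1)^\top$ and $\boldsymbol\gamma=(0,1,2,3)^\top$, with normal errors. The local minimax rate for $\mathcal S$ is $n^{-1/2}$. By Theorem 3.2 and the proof of Theorem 3.3(c), the local minimax rate for its cross-ratio is $n^{-5/6}$.

## 5 Discussion

In the linear location–scale model, the rate $n^{-1/2}$ for the transformed $\tau$-CQS comes entirely from the scales of the transformations. Once these are set aside, the optimal rate is $n^{-5/6}$. Unlike in regular Gaussian copula problems, this is slower by a power of $n$ than the rate available with the latent predictors.

The lower bounds carry over to every larger model. The upper bound is proved only for linear location and scale and fixed $p$, and the factor $(\log n)^{1/4}$ in Theorem 3.4 remains open. Algorithm 1 is designed to establish rates, and we have not studied its finite sample performance.

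## Appendix A: Notation and Assumptions

**Notation**

N1. The Euclidean norm is $|\cdot|$, the coordinate vectors are $\mathbf e_j$, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The constant $C$ may change from line to line, but it never depends on $n$, $q$ or $k$. Bounds are for sufficiently large $n$.

N2. A quantity is $O_p(a_n)$ uniformly over $\mathcal P$ if the following holds. For each $\epsilon>0$ there are $C$ and $n_0$, depending only on $\epsilon$, $p$ and the constant $M$ below, such that the quantity exceeds $Ca_n$ with probability at most $\epsilon$ for all $P\in\mathcal P$ and $n\ge n_0$.

N3. Let $P_0$ have normal errors and transformations $g_{0j}$. Its neighborhood of radius $\epsilon>0$ consists of the laws in $\mathcal P$ with normal errors, the same $\boldsymbol\Sigma$, coefficients within $\epsilon$ of those of $P_0$, and $g_j=g_{0j}+a_j\circ g_{0j}$. Here $a_j$ is $\epsilon$-Lipschitz and $|a_j(0)|\le\epsilon$.

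**Assumptions.** Fix $p\ge3$ and $M>2$.

A1. Each $g_j$ is strictly increasing. The matrix $\boldsymbol\Sigma$ is a correlation matrix whose eigenvalues exceed $1/M$.

A2. We have $|\beta_0|,|\gamma_0|<M$, and both singular values of $(\boldsymbol\beta,\boldsymbol\gamma)$ lie in $(1/M,M)$.

A3. The error $\varepsilon$ is independent of $\mathbf X$. It has a positive density, mean zero and variance one, and $\|\varepsilon\|_q\le Mq$ for all $q\ge1$.

We use three standard inequalities, where $q\ge2$.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart 1990): an empirical distribution function based on $N$ observations satisfies $\Pr(\sup|F_N-F|>x)\le2e^{-2Nx^2}$.
- Bernstein's inequality: a binomial variable $B$ satisfies $\|B-EB\|_q\le C(\sqrt{q\,EB}+q)$.
- Rosenthal's inequality (Johnson et al. 1985): centered i.i.d. variables satisfy $\|\sum_{i\le N}\xi_i\|_q\le Cq(\sqrt N\|\xi_1\|_2+N^{1/q}\|\xi_1\|_q)$.

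## Appendix B: Proof of Main Results

### B.1 Some Lemmas

For a block of size $N=\lfloor n/4\rfloor$, write $\widehat g_j=G_j\circ g_j$. Here $G_j$ is the same score function computed from the latent values $Z_{ij}$. It is nondecreasing. Put $a_j(z)=G_j(z)-z$.

**Lemma B.1** *Fix $L>0$ and $\epsilon\in(0,1/2)$. There is an event $\mathcal E$, determined by the block and of probability at least $1-\epsilon$, on which*

$$|a_j(z)|\le Cn^{-1/2},\qquad |a_j(z)-a_j(z')|\le\tfrac12\left(n^{-2/3}+|z-z'|\right)\tag{B.1}$$

*for all $j$ and all $z,z'\in[-L,L]$. Conditionally on $\mathcal E$, for $|z|\le L$, $s\ge1/n$ and $q\ge2$,*

$$\Big\|\sup_{|z'-z|\le s,\ |z'|\le L}|a_j(z')-a_j(z)|\Big\|_q\le Cq\sqrt{s/n}.\tag{B.2}$$

**Proof:** Let $F_N$ be the empirical distribution function of the $Z_{ij}$, and put $\Delta=F_N-\Phi$. Let $\mathcal E_1$ be the event that $\sup|\Delta|\le Cn^{-1/2}$ for every $j$. By DKW, it has probability at least $1-\epsilon/2$. On $\mathcal E_1$, Taylor's formula gives $a_j=\Delta/\Phi'+O(1/n)$ on $[-L,L]$. This proves the first bound. It also gives, for $|z-z'|\le s$,

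$$|a_j(z')-a_j(z)|\le C|\Delta(z')-\Delta(z)|+C\sqrt{s/n}.$$

Let $B$ count the observations in $[z-s,z+s]$, so that $EB\le ns$. Let $D_B$ be their Kolmogorov distance from the normal law conditioned on that interval. Then $N|\Delta(z')-\Delta(z)|\le|B-EB|+2BD_B$. By Bernstein's inequality, and by DKW applied given $B$, the right side has $L^q$ norm at most $Cq\sqrt{ns}$. This proves (B.2) for the variable restricted to $\mathcal E_1$.

Now take $s=n^{-2/3}$ and $q=6$. The probability that $\mathcal E_1$ holds and the supremum in (B.2) exceeds $s/8$ is at most $C/n$. Let $\mathcal E\subset\mathcal E_1$ be the event that this happens at no point of a grid of mesh $s$. A union bound gives $\Pr(\mathcal E_1\setminus\mathcal E)=O(n^{-1/3})$. Summing increments along the grid proves the second bound in (B.1). Conditioning on $\mathcal E$ multiplies $L^q$ norms by at most 2. ∎

**Lemma B.2** *Uniformly over $\mathcal P$, the index selected in Step 1 satisfies $\gamma_p^2\ge1/(2pM^2)$ with probability tending to one. All estimates in Step 1 have error $O_p(n^{-1/2})$, where $\widehat\Gamma_{jk}$ estimates $\gamma_j\gamma_k$.*

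**Proof:** Kendall's coefficient has mean $(2/\pi)\arcsin\Sigma_{jk}$ and variance $O(1/n)$, which handles $\widehat{\boldsymbol\Sigma}$.

The product of $\kappa(|\mathbf z|)$ and a monomial is Lipschitz and compactly supported. By (B.1) and the monotonicity of $G_j$, replacing the scores by $\mathbf Z_i$ changes each average in the normal equations by $O_p(n^{-1/2})$. The resulting averages are within $O_p(n^{-1/2})$ of their expectations, and the population Gram matrices are uniformly positive definite. Both regressions are correctly specified, and $\operatorname{Var}(Y|\mathbf Z)=U^2$. This gives the rates for $\widehat\beta_j$ and $\widehat\Gamma_{jk}$. The remaining claims follow because $\max_{j\ge1}\gamma_j^2\ge1/(pM^2)$. ∎

**Convention for the upper bound.** Fix $\epsilon\in(0,1/2)$. We condition on a value of block $\mathcal I_1$ for which $\gamma_p^2\ge1/(2pM^2)$ and all errors in Lemma B.2 are at most $Cn^{-1/2}$. Such values have probability at least $1-\epsilon$. The initial estimates and the kernels are then nonrandom.

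Put $R=2p+4$, and fix a constant $L\ge R+4+\max_{|\mathbf w|\le R}|c(\mathbf w)|$. We also condition on the event $\mathcal E$ for block $\mathcal I_2$. The other blocks are unaffected. In Lemmas B.3 and B.4 and in Appendix B.2, norms refer to this conditional law, and constants may depend on $\epsilon$.

Let $\mathbf G(\mathbf w)=(G_j(w_j))_{j\le d}$. The distortions to be learned are

$$f_1(\mathbf w)=\mu(\mathbf w)-\widehat\mu\{\mathbf G(\mathbf w)\},\qquad f_2(\mathbf w)=G_p\{c(\mathbf w)\}-\widehat c\{\mathbf G(\mathbf w)\}.$$

Equivalently,

$$f_1=\mu-\widehat\mu-\sum_{j=1}^d\widehat\eta_ja_j(w_j),\qquad f_2=c-\widehat c-\sum_{j=1}^d\widehat\theta_ja_j(w_j)+a_p\circ c.\tag{B.3}$$

Hence $\mathbf f=(f_1,f_2)^\top$ satisfies $|\mathbf f(\mathbf w)|\le Cn^{-1/2}$ for $|\mathbf w|\le R$.

**Lemma B.3** *Consider a fresh block of size $N\le n$. Let $\mathbf F:\mathbb R^d\to[-1,1]^2$ and $H:\mathbb R^d\to\mathbb R$ depend only on earlier blocks. Let $H^\circ$ and $\bar H$ be nonrandom functions such that $\bar H$ vanishes outside $\{|\mathbf w|\le R'\}$, where $R'\le R$. Suppose that*

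$$|H^\circ|\le\bar H\le H_*,\qquad \int\bar H\le C,\qquad |H\circ\mathbf G-H^\circ|\le\iota\bar H,$$

*with $\iota\le1\le H_*$. For $n^{-2/3}\le h\le1$ and $q\ge2$, put*

$$\boldsymbol\delta=\mathbf f-\mathbf F\circ\mathbf G,\qquad \lambda=1+h^{-1}\sup_{|\mathbf w|\le R'}\|\boldsymbol\delta(\mathbf w)\|_{4q}.$$

*Then*

$$\Big\|\frac1N\sum_iH(\widehat{\mathbf W}_i)\widetilde{\mathbf Y}_i(\mathbf F,h)-\int H^\circ\mathbf f\Big\|_q\le\frac{C\iota}{\sqrt n}+Cq^3\lambda^3\left(\sqrt{\frac{H_*h}N}+\frac{H_*}N\right).$$

**Proof:** Condition on the earlier blocks and on $\mathbf W=\mathbf w$, where $|\mathbf w|\le R'$. Put $m=h+|\boldsymbol\delta(\mathbf w)|$. For $V=v$, put $u=v-c(\mathbf w)$. By (3.1),

$$t=u+\delta_2+a_p(v)-a_p\{c(\mathbf w)\},\qquad y=\delta_1+u(\beta_p+\gamma_p\varepsilon)-\widehat\beta_pt.$$

Define $\boldsymbol\psi^\circ$ by replacing $(t,\widehat\beta_p,\widehat\Gamma_{pp})$ with $(t^\circ,\beta_p,\gamma_p^2)$ in $\boldsymbol\psi=(\psi_1,\psi_2)^\top$, where $t^\circ=u+\delta_2$. Then $y$ becomes $\delta_1-\beta_p\delta_2+\gamma_p(t^\circ-\delta_2)\varepsilon$. The function $\kappa$ is even, with $\int\kappa=1$ and $\int s^2\kappa(s)\,ds=1/6$. Therefore

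$$\int E_\varepsilon\psi_2^\circ\,dv=-\frac3{\gamma_p^2h^3}\int\kappa(s/h)\,s\,\{(\delta_1-\beta_p\delta_2)^2+\gamma_p^2(s-\delta_2)^2\}\,ds=\delta_2,$$

$$\int E_\varepsilon\psi_1^\circ\,dv=\delta_1-\beta_p\delta_2+\beta_p\delta_2=\delta_1.$$

These identities are exact, whatever the size of $\boldsymbol\delta$.

Next we compare $\boldsymbol\psi$ with $\boldsymbol\psi^\circ$. Since $|F_2|\le1$ and $G_p$ is monotone, both vanish unless $|v|\le L$. By (B.1), the set $\{v:|t|\le h\}$ has diameter at most $5h$, and $|u|\le3m$ on it. The set $\{v:|t^\circ|\le h\}$ has length $2h$, and $|u|\le m$ on it. On their union, $|t-t^\circ|\le4\Omega m$, where

$$\Omega=\sup_{|v|\le L}\frac{|a_p(v)-a_p\{c(\mathbf w)\}|}{h+|v-c(\mathbf w)|}.$$

Summing (B.2) over the radii $2^lh$, $l\ge0$, gives $\|\Omega\|_{4q}\le Cq(nh)^{-1/2}$.

For $|u|\le3m$, regard $\boldsymbol\psi$ as a function of $(t,\widehat\beta_p,\widehat\Gamma_{pp})$. It is bounded by $C(1+\varepsilon^2)(m/h)^2$. It is Lipschitz in its last two arguments with this constant, and in $t$ with this constant divided by $h$. Moreover, on $[-L,L]^p$, the ratio of each true density at $\mathbf Z$ to the estimated density at $\widehat{\mathbf Z}$ is $1+O(n^{-1/2})$. Finally, $|\mathbf F\{\mathbf G(\mathbf w)\}|\le Cn^{-1/2}+m$.

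Let $\phi_W$ be the density of $\mathbf W$. Since $\mathbf F\circ\mathbf G+\boldsymbol\delta=\mathbf f$, these facts give

$$\big|\phi_W(\mathbf w)E(\widetilde{\mathbf Y}|\mathbf w)-\mathbf f(\mathbf w)\big|\le C(\Omega+n^{-1/2})\,m^3/h^2+C/n.\tag{B.4}$$

Since $1/n\le h\le1$, they also give

$$E(|\widetilde{\mathbf Y}|^s\,|\,\mathbf w)\le(Cs^2)^s\,h\,(m/h)^{2s},\qquad s\ge2.\tag{B.5}$$

By Hölder's inequality, the right side of (B.4) has $L^q$ norm at most $Cq\lambda^3\sqrt{h/n}$. Minkowski's inequality then shows that the conditional mean of our average differs from $\int H^\circ\mathbf f$ by at most $C\iota n^{-1/2}+Cq\lambda^3\sqrt{h/n}$ in $L^q$.

By (B.5), the conditional $s$th absolute moment of one summand is at most $(Cs^2)^sH_*^{s-1}h\int\bar H\,(m/h)^{2s}$. Apply Rosenthal's inequality conditionally, and then Minkowski's inequality. The centered average has $L^q$ norm at most

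$$Cq^3\lambda^2h\left\{\left(\frac{H_*}{Nh}\right)^{1/2}+\left(\frac{H_*}{Nh}\right)^{1-1/q}\right\}.$$

The inequality $x^{1-1/q}\le x^{1/2}+x$ completes the proof. ∎

**Lemma B.4** *For $k<k_n$ there is a function $\bar K_k\ge|K_k|$, vanishing outside the ball of radius $(p+1)\ell_k$, such that*

$$\int\bar K_k\le C,\qquad \bar K_k\le C2^{kd}/r,\qquad |K_k(\mathbf w+\mathbf s)-K_k(\mathbf w)|\le\frac{|\mathbf s|}r\bar K_k(\mathbf w)\quad\text{for }|\mathbf s|\le r.$$

*If $|\mathbf w_0|+p\ell_k\le R$ and $q\ge2$, then*

$$\Big\|\int K_k(\mathbf w-\mathbf w_0)\mathbf f(\mathbf w)\,d\mathbf w-\mathbf f(\mathbf w_0)\Big\|_q\le Cqn^{-2/3}.$$

**Proof:** Since $k_n=O(\log\log n)$, we have $r\le\ell_k$. The normalizing integral of $K_{kj}$ is therefore of order $r\ell_k^{d-1}$. The function

$$C(r\ell_k^{d-1})^{-1}\,I(|\mathbf u_j^\top\mathbf w|\le2r,\ |\mathbf w|\le2\ell_k)$$

dominates $K_{kj}$ and has the three displayed properties relative to it. Convolution with probability densities preserves these properties. To obtain $\bar K_k$, replace one factor in each term of $K_k$ by this function and drop the signs.

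Let $T_j$ denote convolution with the symmetric density $K_{kj}$. The approximation error is $-\prod_{j=1}^p(I-T_j)\mathbf f(\mathbf w_0)$. The factors commute, annihilate affine functions, and at most double a uniform bound on $L^q$ norms. By (B.3), it is enough to apply one suitable factor to each remaining term.

For $j\le d$, the operator $T_j$ moves $w_j$ by at most $r$. By (B.2), $(I-T_j)a_j$ has norm at most $Cq\sqrt{r/n}=Cqn^{-2/3}$. The operator $T_p$ moves $c(\mathbf w)$ by at most $|\widehat{\boldsymbol\theta}|r+|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\le Cr$. The same bound therefore holds for $(I-T_p)(a_p\circ c)$. ∎

The next two lemmas concern the lower bound and have their own notation. Put $r=n^{-1/3}$ and $h=n^{-2/3}$, so that $nrh=1$. Let $\mathbf b(x)$ be the vector of the hat functions $\kappa(x/r-k)$, whose knots $kr$ range over $r\mathbb Z\cap[-\log n,\log n]$.

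**Lemma B.5** *Let $(x_i,U_i,z_i)$, $i\le n$, be i.i.d. Suppose that $(x_i,U_i)$ has a density bounded by $C$, and that $x_i$ is within 1 of a standard normal variable. Suppose also that $(U_i,z_i)$ is normal, with bounded means and variances and with $\operatorname{Var}(U_i)\ge1/C$. Put $\mathbf b_i=\mathbf b(x_i)$, $w_i=(U_i^2+n^{-4})^{-1}$ and*

$$J=\min_{\mathbf v}\Big\{|\mathbf v|^2/h^2+\sum_iw_i(z_i-\mathbf b_i^\top\mathbf v)^2\Big\}.\tag{B.6}$$

*Then $EJ\le Cn/h=Cn^{5/3}$.*

**Proof:** Let $A=\{i:|U_i|\le h,\ |x_i|\le\log n-1\}$. For fixed weights and design, $J$ is a nonnegative quadratic form in $(z_i)$. So, at the cost of a factor 2, we may treat the parts of $(z_i)$ on and off $A$ separately. For the part off $A$, take $\mathbf v=\mathbf 0$. Its expected cost is at most

$$nE(z_1^2U_1^{-2};|U_1|>h)+n^5E(z_1^2;|x_1|>\log n-1)\le Cn/h.$$

For $i\in A$, let $T_i$ be the minimum of

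$$|\mathbf v|^2/h^2+\sum_{j\ne i}w_j(\mathbf b_j^\top\mathbf v)^2$$

over the vectors with $\mathbf b_i^\top\mathbf v=1$ that are supported on knots within $2r$ of $x_i$. Let $\mathbf v_i$ be the minimizer if $T_i<w_i$, and $\mathbf 0$ otherwise. The vector

$$\boldsymbol\zeta_i=\Big(\mathbf v_i/h,\ \big[\sqrt{w_j}\{I(j=i)-\mathbf b_j^\top\mathbf v_i\}\big]_{j\le n}\Big)$$

has squared length $\min(w_i,T_i)$. It is orthogonal to $\boldsymbol\zeta_{i'}$ when $|x_i-x_{i'}|>6r$. Let $N_i$ count the $i'\in A$ with $|x_i-x_{i'}|\le6r$. Taking $\mathbf v=\sum_{i\in A}z_i\mathbf v_i$ bounds the cost of the part on $A$ by

$$\Big|\sum_{i\in A}z_i\boldsymbol\zeta_i\Big|^2\le\sum_{i\in A}N_iz_i^2\min(w_i,T_i)\le\sum_{i\in A}N_iz_i^2|U_i|^{-4/5}T_i^{3/5}.\tag{B.7}$$

We claim that $E\{(h^2T_i)^{2/3}\mid x_i,U_i,z_i\}\le C$. Only *neighbors*, meaning indices $j\ne i$ with $|x_j-x_i|\le3r$, contribute to $T_i$. For a neighbor, put $s_j=|U_j|/h$ and $d_j=\min(1,|x_j-x_i|/r)$. With all sums taken over neighbors, define

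$$F=1+\sum_{s_j>1}s_j^{-2},\qquad \omega_j=(s_jd_j)^{-2/3}I(s_j\le1).$$

Suppose that $x_i\in[kr,(k+1)r)$. One admissible vector equals 1 at the knots $kr$ and $(k+1)r$, and 0 elsewhere. If no neighbor has $s_j\le1$, this vector gives $h^2T_i\le CF$.

Otherwise let $l$ be the neighbor with the smallest $s_j$, and put $F'=F+\sum_{j\ne l,\,s_j\le1}s_j^{-2}$. The same vector gives $h^2T_i\le C(F'+s_l^{-2})$. There is also an admissible vector with $\mathbf b_l^\top\mathbf v=0$ and entries at most $3/d_l$ in absolute value. If $x_l\in[(k-1)r,(k+2)r]$, use the values at these four knots of the affine function that equals 1 at $x_i$ and 0 at $x_l$. If not, use the first vector. Hence

$$h^2T_i\le C\min(F'+s_l^{-2},\,F'/d_l^2)\le C\{F'+\sqrt{F'}/(s_ld_l)\}.$$

For $j\ne l$ with $s_j\le1$, we have $s_j^{-4/3}\le\omega_l\omega_j$. Subadditivity of fractional powers therefore gives, in both cases,

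$$(h^2T_i)^{2/3}\le C\Big(F+F\sum_j\omega_j+\sum_{j\ne j'}\omega_j\omega_{j'}\Big).$$

Set $\omega_j$ and $s_j^{-2}I(s_j>1)$ equal to zero for non-neighbors. By the density bound, each has conditional expectation at most $Crh=C/n$. Every product in the last display involves distinct observations, so the claim follows.

Given observation $i\in A$, the count $N_i-1$ is binomial with bounded mean. Hölder's inequality with exponents $10$ and $10/9$ bounds the conditional mean of $N_iT_i^{3/5}$ by $Ch^{-6/5}$. Also, $E(z_i^2|U_i|^{-4/5};|U_i|\le h)\le Ch^{1/5}$. The expectation of (B.7) is thus at most $Cn/h$. ∎

**Lemma B.6** *Let $P_0\in\mathcal P$ have normal errors and identity transformations, and suppose that $\boldsymbol\gamma$ is not a multiple of $\mathbf e_1$. Define $P_{t,\boldsymbol\xi}$ by taking $g_1(x)=x+\boldsymbol\xi^\top\mathbf b(x)$ and replacing $(\boldsymbol\beta,\boldsymbol\gamma)$ with $(\mathbf I+t\mathbf e_3\mathbf e_1^\top)(\boldsymbol\beta,\boldsymbol\gamma)$. Let the $\xi_k$ be independent, with density proportional to $(1-n\xi_k^2)_+^m$, where $m=\lceil n^{1/3}\rceil$. Let $\mathbb Q_t$ be the resulting mixture of the laws $P_{t,\boldsymbol\xi}^{\otimes n}$. Then, uniformly in $0\le t\le n^{-5/6}$, the total variation distance satisfies*

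$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_t)\le Cn^{5/6}t+o(1).$$

**Proof:** We have $|g_1(x)-x|\le n^{-1/2}$, and $|g_1'-1|\le2n^{-1/6}$ off the knots. So these laws eventually lie in every neighborhood of $P_0$.

Replace each conditional variance $U_i^2$ by $U_i^2+n^{-4}$. This changes $\mathbb Q_t$ in total variation by at most $CnE\min(1,n^{-4}U_1^{-2})=O(1/n)$. We work with the modified laws, whose conditional densities are smooth in $(t,\boldsymbol\xi)$.

Put $x_i=X_{i1}$ and $z_i=X_{i3}$. The conditional law of $Y_i$ depends on $(t,\boldsymbol\xi)$ only through $\mathbf b_i^\top\boldsymbol\xi+tz_i$. Let $S_i$ be the score for this scalar. Given $\boldsymbol\xi$ and the predictors, the $S_i$ are independent and centered, with variances at most $(\beta_1^2+2\gamma_1^2)w_i$.

Let $\mathbf v$ be the minimizer in (B.6), regarded as a function of $\boldsymbol\xi$ for fixed predictors. Put $R_i=z_i-\mathbf b_i^\top\mathbf v$. Lemma B.5 applies given $\boldsymbol\xi$, so $E(J|\boldsymbol\xi)\le Cn^{5/3}$.

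Let $\pi$ be the joint density of $\boldsymbol\xi$ and all the predictors. Define

$$\Theta=\operatorname{div}\mathbf v+\mathbf v^\top\nabla\log\pi,$$

where derivatives are taken in $\boldsymbol\xi$. The density $\pi$ vanishes to order $m$ at the boundary of the cube of values of $\boldsymbol\xi$, so integration by parts has no boundary terms. For any statistic $0\le\varphi\le1$, it gives $E\{\varphi(\Theta+\sum_i\mathbf b_i^\top\mathbf v\,S_i)\}=0$. Therefore

$$\Big|\frac d{dt}E\varphi\Big|=\Big|E\Big(\varphi\sum_iz_iS_i\Big)\Big|=\Big|E\Big\{\varphi\Big(\sum_iR_iS_i-\Theta\Big)\Big\}\Big|\le C\sqrt{EJ}+\sqrt{E\Theta^2}.\tag{B.8}$$

It remains to show that $E\Theta^2\le Cn^{5/3}$. Let $D\mathbf v$ be the Jacobian of $\mathbf v$. Integration by parts gives $E\Theta^2=-E(\mathbf v^\top\nabla\Theta)$. We also have

$$\operatorname{div}\{(D\mathbf v)\mathbf v\}=\mathbf v^\top\nabla\operatorname{div}\mathbf v+\operatorname{tr}\{(D\mathbf v)^2\}.$$

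A second integration by parts yields the standard identity

$$E\Theta^2=E\operatorname{tr}\{(D\mathbf v)^2\}-E\{\mathbf v^\top(\nabla^2\log\pi)\mathbf v\}.\tag{B.9}$$

For the first term, put $\mathbf M=h^{-2}\mathbf I+\sum_iw_i\mathbf b_i\mathbf b_i^\top$, so that $\mathbf M\mathbf v=\sum_iw_iz_i\mathbf b_i$. Since $\nabla w_i=-2\gamma_1U_iw_i^2\mathbf b_i$,

$$D\mathbf v=\sum_ic_iw_i\mathbf M^{-1}\mathbf b_i\mathbf b_i^\top,\qquad c_i=-2\gamma_1U_iw_iR_i.$$

The symmetric matrix with entries $H_{ij}=\sqrt{w_iw_j}\,\mathbf b_i^\top\mathbf M^{-1}\mathbf b_j$ has eigenvalues in $[0,1]$. Hence $\sum_jH_{ij}^2\le1$, and

$$\operatorname{tr}\{(D\mathbf v)^2\}=\sum_{i,j}c_ic_jH_{ij}^2\le\sum_ic_i^2\le4\gamma_1^2\sum_iw_iR_i^2\le CJ.$$

For the second term, direct differentiation gives

$$-\nabla^2\log\pi=\operatorname{diag}\left\{\frac{2mn(1+n\xi_k^2)}{(1-n\xi_k^2)^2}\right\}+\sum_i\left\{(\boldsymbol\Sigma^{-1})_{11}\mathbf b_i\mathbf b_i^\top+\frac{\mathbf b'(x_i)\mathbf b'(x_i)^\top}{g_1'(x_i)^2}\right\}.$$

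Put $\Lambda=\max_k(1-n\xi_k^2)^{-2}$, and let $N_*$ be the largest number of $x_i$ in the support of one hat function. Since $mn\le2h^{-2}$, $n/r=h^{-2}$ and $|\mathbf v|^2/h^2\le J$,

$$-\mathbf v^\top(\nabla^2\log\pi)\mathbf v\le CJ\{\Lambda+N_*/(nr)\}.$$

There are at most $n$ knots, and $\int_{-1}^1(1-x^2)^{m/2}dx\le C\int_{-1}^1(1-x^2)^mdx$. Thus $E\Lambda\le(E\Lambda^{m/4})^{4/m}\le(Cn)^{4/m}\le C$. As $\Lambda$ is a function of $\boldsymbol\xi$, we get $E(J\Lambda)\le Cn^{5/3}$.

By Bernstein's inequality, $\Pr(N_*>3nr)\le ne^{-nr/C}$. This event contributes $o(1)$, because $J\le n^4\sum_iz_i^2$ and $N_*\le n$. Hence (B.9) is at most $Cn^{5/3}$. Integrating (B.8) in $t$ proves the lemma. ∎

### B.2 Proof of Theorem 3.2

We use the convention stated after Lemma B.2. Since $\epsilon$ is arbitrary, it suffices to prove the theorem under that conditional law.

We first bound the error of Step 4. Put $R_k=2+2(p+1)(1-2^{-k})$, so that $R_{k+1}=R_k+(p+1)\ell_k\le R$. Put $q_k=8\cdot4^k$ and

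$$E_k=h_k^{-1}\sup_{|\mathbf w|\le R_k}\big\|\mathbf f(\mathbf w)-\mathbf F^{(k)}\{\mathbf G(\mathbf w)\}\big\|_{q_k}.$$

Since $n^{1/5}\le x_{k_n}<n^{3/10}$, all bandwidths are at most 1. Also $E_{k_n}\le Cn^{-1/2}/h_{k_n}\le1$.

For $|\mathbf w_0|\le R_k$, apply Lemma B.3 with

$$H=K_k\{\cdot-\mathbf G(\mathbf w_0)\},\qquad H^\circ=K_k(\cdot-\mathbf w_0),\qquad \bar H=\bar K_k(\cdot-\mathbf w_0).$$

By (B.1) and Lemma B.4, its conditions hold with $\iota=Cn^{-1/6}$, $H_*=C2^{kd}/r$ and $R'=R_{k+1}$. Outside $[-L,L]^d$, the function $H\circ\mathbf G$ vanishes by monotonicity.

Take $h=h_{k+1}$ and $q=q_k$, and add the approximation error from Lemma B.4. Truncation cannot increase the error, so

$$h_kE_k\le C^{k+1}(1+E_{k+1})^3\,n^{-2/3}\sqrt{x_{k+1}}.$$

Since $x_{k+1}=x_k^{3/2}$, this says that

$$E_k\le C^{k+1}x_k^{-1/4}(1+E_{k+1})^3.\tag{B.10}$$

The sequence $x_k$ grows doubly exponentially. Hence there is a constant $k_*$ such that $8C^{k+1}x_k^{-1/4}\le1$ for all $k\ge k_*$. Downward induction gives $E_{k_*}\le1$. Another $k_*$ applications of (B.10) give $E_0\le C$.

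For Step 5, apply Lemma B.3 with $H(\mathbf w)=H^\circ(\mathbf w)=w_j\chi(\mathbf w)$ and $\bar H(\mathbf w)=CI(|\mathbf w|\le2)$. Take $\iota=Cn^{-1/2}$, $h=h_0$ and $q=2$. We obtain

$$(\widetilde{\boldsymbol\eta},\widetilde{\boldsymbol\theta})=(\widehat{\boldsymbol\eta},\widehat{\boldsymbol\theta})+\int\chi(\mathbf w)\,\mathbf w\,\mathbf f(\mathbf w)^\top d\mathbf w+O_p(n^{-5/6}).$$

Since $\chi$ is radial, $\int\chi(\mathbf w)\mathbf w\,a_j(w_j)\,d\mathbf w=\alpha_j\mathbf e_j$ for $j\le d$, with $|\alpha_j|\le Cn^{-1/2}$. Put $\mathbf A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$. For the same reason, the vector

$$\int\chi(\mathbf w)\mathbf w\,a_p\{c(\mathbf w)\}\,d\mathbf w=\int\chi(\mathbf w)\mathbf w\,[a_p\{c(\mathbf w)\}-a_p(\theta_0)]\,d\mathbf w$$

is a multiple of $\boldsymbol\theta$. By (B.2), its $L^2$ norm is at most $C\{(|\boldsymbol\theta|+1/n)/n\}^{1/2}$.

If $|\boldsymbol\theta|\le n^{-2/3}$, this vector is $O_p(n^{-5/6})$, and we set $\alpha_p=0$. Otherwise we write it as $\alpha_p\boldsymbol\theta$, where

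$$\alpha_p=O_p\{(n|\boldsymbol\theta|)^{-1/2}\}=O_p(n^{-1/6}).$$

In both cases $\alpha_p\mathbf A\boldsymbol\theta=O_p(1/n)$, and (B.3) gives

$$\widetilde{\boldsymbol\eta}=(\mathbf I-\mathbf A)\boldsymbol\eta+O_p(n^{-5/6}),\qquad \widetilde{\boldsymbol\theta}=(1+\alpha_p)(\mathbf I-\mathbf A)\boldsymbol\theta+O_p(n^{-5/6}).$$

The same matrix $\mathbf A$ appears in both expansions. Substituting the leading terms in (3.1) therefore gives exactly $\mathbf D\mathcal S$, where

$$\mathbf D=\operatorname{diag}\{\mathbf I-\mathbf A,\ (1+\alpha_p)^{-1}\}.$$

This matrix lies in $\mathcal D$ with probability tending to one. The basis in (3.1) is uniformly well conditioned, because $1/M\le|\boldsymbol\eta|\le C$ and $|\boldsymbol\theta|\le C$. Hence $\operatorname{dist}(\widehat{\mathcal S},\mathbf D\mathcal S)=O_p(n^{-5/6})$, which proves the first assertion.

For the second assertion, note that for $\mathbf D\in\mathcal D$, in operator norm,

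$$\operatorname{dist}(\mathbf D\mathcal S,\mathcal S)\le2\|(\mathbf I-\boldsymbol\Pi)(\mathbf D-\mathbf I)\boldsymbol\Pi\|\le2\sum_j|D_{jj}-1|\,\rho_j.$$

The terms with $j\le d$ are at most $C\rho(\mathcal S)n^{-1/2}$. Since $(-\boldsymbol\theta^\top,1)^\top\in\mathcal S$, we have $\rho_p\le|(\mathbf I-\boldsymbol\Pi)\mathbf e_p|\le|\boldsymbol\theta|$. Thus $|\alpha_p|\rho_p=O_p(\sqrt{\rho_p/n})$, and the triangle inequality completes the proof. ∎

### B.3 Proof of Theorem 3.3

We use the usual reduction to testing. Suppose that two mixtures are within $1/2$ in total variation, and that no plane has loss less than $a$ under both hypotheses. Then every estimator has loss at least $a$, with probability at least $1/4$, under some component of the mixtures. Replacing $\mathbf X$ by $\mathbf g_0(\mathbf X)$, we may assume that $P_0$ has identity transformations.

(a) Choose $j$ with $\rho_j>0$. Take $g_j(x)=(1+t)x$, and divide $\beta_j$ and $\gamma_j$ by $1+t$. The conditional law of $Y$ given $\mathbf X$ is unchanged. The two Gaussian laws of $\mathbf X$ have Kullback–Leibler divergence $O(t^2)$. The two planes are at distance

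$$t\,\|(\mathbf I-\boldsymbol\Pi)\mathbf e_j\mathbf e_j^\top\boldsymbol\Pi\|+O(t^2)=t\rho_j+O(t^2).$$

It remains to take $t$ equal to a small multiple of $n^{-1/2}$.

For (b) and (c), use Lemma B.6 with $t$ equal to a small multiple of $n^{-5/6}$. The two mixtures have planes $\mathcal S_0$ and $\mathcal S_t=(\mathbf I+t\mathbf e_3\mathbf e_1^\top)\mathcal S_0$. It suffices to show that $\operatorname{dist}(\mathbf D\mathcal S_0,\mathbf D'\mathcal S_t)\ge t/C$ for all $\mathbf D,\mathbf D'\in\mathcal D$.

(b) Relabel so that $\mathcal S_0=\operatorname{span}(\mathbf e_1,\mathbf e_2)$ and $\gamma_2\ne0$. Then $\rho(\mathcal S_t)\le t$ and $\mathbf D\mathcal S_0=\mathcal S_0$. Moreover, $\mathbf D'\mathcal S_t=\operatorname{span}(\mathbf e_1+t'\mathbf e_3,\mathbf e_2)$ with $t'\ge t/4$. This gives the separation.

(c) Relabel so that the four rows are the first four. Then $\boldsymbol\gamma$ is not a multiple of $\mathbf e_1$, since $[23]\ne0$. We have

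$$\operatorname{cr}(\mathcal S_t)=\operatorname{cr}(\mathcal S_0)\,(1+t[14]/[34]),$$

and all the minors involved are nonzero. The cross-ratio is invariant under $\mathcal D$. It is also Lipschitz on a neighborhood of the compact set $\{\mathbf D\mathcal S_0:\mathbf D\in\mathcal D\}$. The separation follows. ∎

### B.4 Proof of Theorem 3.4

Theorem 3.3(b) gives the term $n^{-5/6}$. For the other term, put $a=\rho_n/2$, $L=2a\sqrt{\log n}$ and $t=c_0(nL)^{-1/2}$. Then $t\to0$. Let $T(x)$ be the truncation of $x$ to $[-L,L]$.

Under both hypotheses take $\boldsymbol\Sigma=\mathbf I$, normal errors, zero intercepts and $\boldsymbol\beta=\mathbf e_1$. Under the first, $\mathbf g$ is the identity and $\boldsymbol\gamma=\mathbf e_2+a\mathbf e_3$. Under the second, $g_2(x)=x+tT(x)$ and $\boldsymbol\gamma=\mathbf e_2+(1+t)a\mathbf e_3$. Both planes have $\rho(\mathcal S)\le\rho_n$. Their distance has order $at$, that is, order $(\log n)^{-1/4}\sqrt{\rho_n/n}$.

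Under the first hypothesis, $E\{X_2T(X_2)\}=\Pr(|X_2|\le L)$. The Kullback–Leibler divergence between the laws of $\mathbf X$ is therefore

$$\{t-\log(1+t)\}\Pr(|X_2|\le L)+\tfrac12t^2E\{T(X_2)^2\}\le Ct^2L.$$

The two conditional scales are $U=X_2+aX_3$ and $U'=U+t\{T(X_2)+aX_3\}$. If $|aX_3|\le L$, then $T(-aX_3)=-aX_3$. Since $T$ is a contraction, this gives

$$|U'/U-1|\le t\min(1,2L/|U|).$$

The squared Hellinger distance between the conditional laws of $Y$ is then at most $Ct^2\min(1,L^2/U^2)$. This has expectation at most $Ct^2L$. The event $|aX_3|>L$ has probability at most $2n^{-2}$.

The squared Hellinger distance between the two samples is thus at most $Cc_0^2+o(1)$. For small $c_0$, the reduction to testing completes the proof. ∎

### B.5 Proof of Proposition 3.5

Use $\mathbf Z_i$ in place of $\widehat{\mathbf Z}_i$. Then $a_j=0$ and $\mathbf f$ is affine. The proof of Lemma B.3 now holds for all $1/n\le h\le1$.

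In Step 4, replace $K_k(\mathbf W_i-\mathbf w)$ by $\chi(\mathbf W_i)\{(\int\chi)^{-1}+\mathbf w^\top\mathbf W_i\}$. This weight reproduces affine functions exactly and is bounded for $|\mathbf w|\le2$. Take $R_k=2$, $h_k=x_k/n$ and $k_n=\min\{k:x_k\ge n^{3/5}\}$. Lemma B.3, with $\iota=0$ and $H_*=C$, again gives (B.10). Hence $E_0\le C$, and Step 5 estimates $(\boldsymbol\eta,\boldsymbol\theta)$ with error $O_p(1/n)$.

For the lower bound, take $\boldsymbol\Sigma=\mathbf I$ and normal errors. Compare $Y=Z_1+Z_2\varepsilon$ with $Y=Z_1+tZ_3+Z_2\varepsilon$. The squared Hellinger distance for one observation is at most $CE\min(1,t^2Z_3^2/Z_2^2)\le Ct$. Take $t$ equal to a small multiple of $1/n$, and use the separation from the proof of Theorem 3.3(b). ∎
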